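# The Horizon of Independent Learning in Static Mean-Field Games: Constant, $\log N$, or $\sqrt{N/\log N}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static mean-field game (SMFG), $N$ agents repeatedly choose actions whose payoffs depend on the empirical distribution of play. Yardim, Cayci and He showed that under monotone payoffs, agents who see only their own noisy rewards reach any fixed accuracy in a number of rounds that does not grow with $N$. We ask which classes of payoffs share this property, and what a large population costs in the others.

We show that every class has a sharp accuracy threshold: the best accuracy to which an equilibrium can be selected continuously as a function of the payoffs. Above it, $O(1)$ rounds suffice. Below it, every algorithm needs $\Omega(\log N)$ rounds, and this is attained for smooth payoffs. For Lipschitz payoffs and small fixed accuracy, the optimal number of rounds is $\Theta(\sqrt{N/\log N})$. Both lower bounds already hold for two-action potential games. The matching algorithm turns any deterministic solver of the associated variational inequality that tolerates inexact evaluations into an independent learner with bandit feedback.

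## 1 Introduction

Mean-field models are attractive because the size of a population should stop mattering once it is large. Yardim, Cayci and He (2025) confirmed this for independent learning with monotone payoffs, such as those of congested roads or servers. Their agents use Tikhonov regularization to stay close to one another without communicating. At a fixed accuracy, the resulting number of rounds is independent of $N$.

Many populations face the opposite incentive: a platform or a standard gains value with its users. Such games have several equilibria. Each may be trivial to compute, but almost all agents must settle on the same one, using private noisy data. We determine how long this takes. For large $N$ the population behaves almost deterministically, and its $N^{-1/2}$ fluctuations are its only means of breaking a tie. The learning time is the time needed to detect and amplify them.

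### 1.1 Game Formulation

We use the model of Yardim et al. (2025). There are $N$ agents, $K\ge2$ actions, and an unknown payoff map $F:\Delta\to[0,1]^K$, where $\Delta$ is the simplex over the actions. In round $t$:

1. Each agent $i$ picks an action $a^i_t$, which gives the distribution $\hat\mu_t=\frac1N\sum_i e_{a_t^i}$.
2. Under **full feedback**, agent $i$ observes $F(\hat\mu_t)+n^i_t$, where $n^i_t$ is private noise. Under **bandit feedback**, it observes only coordinate $a^i_t$.

An *algorithm with horizon $T$* specifies each agent's actions, and its output $\pi^i\in\Delta$ after round $T$, as measurable functions of its past observations and a private random seed. Seeds are independent, and $N$ is known. Our lower bounds allow full feedback and a different rule for each agent. Our algorithms use bandit feedback and the same rule for all agents.

### 1.2 Learning Objectives

The *exploitability* $\mathcal E^i$ of a profile $(\pi^1,\dots,\pi^N)$ is the largest gain in expected payoff that agent $i$ can obtain by deviating alone. Its mean-field counterpart is
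$$\operatorname{Gap}_F(\mu)=\max_aF_a(\mu)-\mu^\top F(\mu).$$
The zeros of $\operatorname{Gap}_F$ are the solutions of the mean-field variational inequality (MF-VI). They exist for every continuous $F$.

A *class* $\mathcal F$ is a nonempty set of $L$-Lipschitz payoff maps that is closed in the supremum norm, and hence compact.

**Definition 1 (Horizon, selection threshold).** The *horizon* $T^*(\mathcal F,\varepsilon,N)$ is the least $T$ for which some algorithm guarantees $\max_i\mathbb E[\mathcal E^i]\le\varepsilon$ for all $F\in\mathcal F$ and all noise satisfying Assumption 2. The *selection threshold* is
$$\varepsilon^*(\mathcal F)=\inf_{s:\mathcal F\to\Delta\text{ continuous}}\ \sup_{F\in\mathcal F}\operatorname{Gap}_F(s(F)).$$

**Goal.** We seek the growth of $T^*$ in $N$ when all other parameters are fixed.

### 1.3 Summary of Contributions

Let $\mathcal L_\infty$ be the class of all $L$-Lipschitz payoffs, and let $\mathcal L_\beta$ be the subclass with $\beta$-Lipschitz gradients. Put $\varepsilon_0=\min\{L,1/3\}/16$. The following results hold in both feedback models.

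1. **A sharp threshold.** If $\varepsilon>\varepsilon^*(\mathcal F)$, then $T^*=O(1)$. If $\varepsilon<\varepsilon^*(\mathcal F)$, then $T^*=\Omega(\log N)$ (Theorems 1 and 3). The threshold is zero for monotone and Minty payoffs, and positive for affine coordination games.
2. **Smooth payoffs.** If $\mathcal F\subseteq\mathcal L_\beta$ with $\beta<\infty$ and $0<\varepsilon<\varepsilon^*(\mathcal F)$, then $T^*=\Theta(\log N)$ (Corollary 1).
3. **Lipschitz payoffs.** If $0<\varepsilon<\varepsilon_0$, then $T^*(\mathcal L_\infty,\varepsilon,N)=\Theta(\sqrt{N/\log N})$ (Corollary 1).
4. **From VI solvers to independent learners.** Yardim et al. ask whether efficient solvers for a non-monotone MF-VI always yield decentralized learners. For deterministic solvers that tolerate inexact evaluations they do (Theorem 4). The overhead is a polynomial times the function of $N$ in item 2 or 3, and that function cannot be improved in general.

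### 1.4 Related Work and Comparisons

**Learning in large games.** The closest work is Yardim et al. (2025), which proves upper bounds for monotone payoffs. Kash, Friedman and Halpern (2011) prove convergence in large anonymous games whose best-reply dynamics converge. They treat one game at a time, whereas we require one deadline for a whole class. The lower bounds of Babichenko and Rubinstein (2017) rest on the difficulty of exchanging private payoff functions. Here all agents have the same payoff function. We know of no earlier characterization of a bounded horizon in SMFGs, and of no lower bound for them that grows with $N$.

**Topological obstructions.** Milionis et al. (2023) and Soleymani et al. (2026) rule out global convergence of certain continuous deterministic dynamics in fixed games. Our bounds are quantitative and cover randomized and discontinuous rules. That a continuous system cannot make a discrete decision in bounded time is Buridan's principle (Lamport, 2012). Related arguments limit replicable learning (Dixon et al., 2023; Chase, Moran and Yehudayoff, 2023) and multi-player bandits without communication (Liu and Sellke, 2022). Theorem 1 combines this idea with a propagation-of-chaos coupling (Sznitman, 1991). Theorem 2 needs a further fixed-point argument.

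**Noisy consensus.** Feinerman, Haeupler and Korman (2014) and Clementi et al. (2020) amplify a small bias in $O(\log N)$ rounds over a known noisy channel. Our algorithm follows this pattern, and it signals through payoffs as in Boursier and Perchet (2019). The difference is that our channel is $F$ itself. It is unknown, need not be monotone, and may be flat wherever the agents look.

### 1.5 Organization and Notations

Section 2 gives assumptions and examples, and Section 3 describes the large-population behavior of an arbitrary algorithm. Sections 4 and 5 prove the lower and upper bounds. Four technical proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|F\|_\infty=\sup_{\mu,a}|F_a(\mu)|$, and $\bar\pi=\frac1N\sum_i\pi^i$. The projection onto $[-1,1]$ is $\operatorname{clip}$.

## 2 Assumptions on Payoffs and Examples

### 2.1 Assumption on Regularity

**Assumption 1.** For all $\mu,\mu'\in\Delta$, we have $\|F(\mu)-F(\mu')\|\le L\|\mu-\mu'\|$. We write $F\in\mathcal L_\beta$ if, in addition, each $F_a$ has a $\beta$-Lipschitz gradient on $\Delta$.

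This assumption immediately gives
$$|\operatorname{Gap}_F(\mu)-\operatorname{Gap}_{F'}(\mu')|\le2\|F-F'\|_\infty+(2L+\sqrt K)\|\mu-\mu'\|.\tag{1}$$
We also use a variant of the approximation bound of Yardim et al., proved in Appendix A.1.

**Lemma 1.** For every profile, $\mathcal E^i$ is within $6L/\sqrt N$ of $\max_aF_a(\bar\pi)-(\pi^i)^\top F(\bar\pi)$. In particular, $\frac1N\sum_i\mathcal E^i\ge\operatorname{Gap}_F(\bar\pi)-6L/\sqrt N$.

### 2.2 Examples of the Selection Threshold

**Example 1 (Minty payoffs).** Let $M_F(p)=\max_\mu F(\mu)^\top(\mu-p)$, which is convex and nonnegative. The Minty class consists of the $F\in\mathcal L_\infty$ with $\min_pM_F(p)=0$. It contains all monotone and pseudo-monotone members of $\mathcal L_\infty$, and its threshold is zero.

To see this, fix $\tau\in(0,1)$ and let $p=s(F)$ minimize $M_F(p)+\tau\|p\|^2$. The minimizer is unique, so $s$ is continuous, and $M_F(p)\le\tau$. For any $\nu\in\Delta$, testing at $\mu=p+\sqrt\tau(\nu-p)$ gives $F(\mu)^\top(\nu-p)\le\sqrt\tau$. Hence $\operatorname{Gap}_F(p)\le(1+2L)\sqrt\tau$. Tikhonov regularization thus provides a continuous approximate selection, in the spirit of Cellina (1969).

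**Example 2 (Coordination).** Let $c=\min\{L,1/3\}$, so that $\varepsilon_0=c/16$. For $\theta\in[-1,1]$, define
$$F^\theta_1(\mu)=\tfrac12+c\,(\mu_1-\tfrac12+\theta),\qquad F^\theta_a=\tfrac12\quad(a\ge2).$$
With $x=\mu_1$, the gap is
$$\operatorname{gap}(\theta,x)=c(1-x)(x-\tfrac12+\theta)_++cx(\tfrac12-x-\theta)_+.$$
Lemma 4 will show that this class has threshold at least $\varepsilon_0$. Each action's payoff depends only on its own load, so these are potential games (Rosenthal, 1973).

### 2.3 Assumption on Stochastic Noise

**Assumption 2.** The variables $n^i_t(a)$ are independent of each other and of the seeds. They have mean zero and variance at most $\sigma^2$, where $\sigma>0$. Their laws may depend on $(i,t,a)$.

Our lower bounds use only $\mathcal N(0,\sigma^2)$ noise.

## 3 The Decoupled Approximation as $N\to\infty$

In this section and the next, fix $N$, a full feedback algorithm with horizon $T$, and $\mathcal N(0,\sigma^2)$ noise.

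Suppose that in round $t$ every agent is shown a fixed vector $y_t$ plus its own noise. For $t\le T$, let $\Phi_t(y_1,\dots,y_{t-1})$ be the expectation of $\hat\mu_t$. Let $\Phi_{T+1}(y_1,\dots,y_T)$ be the expectation of $\bar\pi$. The *flow* of $F$ is defined recursively by
$$m_t(F)=\Phi_t\big(F(m_1(F)),\dots,F(m_{t-1}(F))\big).$$
In the *decoupled system*, agents are shown $F(m_t(F))$ plus noise. They are then independent. Their empirical distribution in round $t$ has mean $m_t(F)$ and is at expected distance at most $N^{-1/2}$ from it. The same holds for their average output and $m_{T+1}(F)$.

**Lemma 2 (Continuity).** Each map $m_t:\mathcal L_\infty\to\Delta$ is continuous.

*Proof.* Each $\Phi_t$ is a Gaussian convolution of a bounded measurable function, so it is continuous. The evaluation $(F,\mu)\mapsto F(\mu)$ is also continuous. The claim follows by induction on $t$. ∎

**Lemma 3 (Coupling).** In the true system, $\mathbb E\|\bar\pi-m_{T+1}(F)\|\le(1+L/\sigma)^T/\sqrt N$.

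*Proof.* Run the true and decoupled systems with the same seeds. In each round, given the past, draw each agent's two observations from a maximal coupling, independently across agents. By Pinsker's inequality, the two differ with probability at most $L\|\hat\mu_t-m_t\|/(2\sigma)$.

Let $d_t$ be the expected fraction of agents whose observations have differed before round $t$, and put $B_t=\sqrt2d_t+N^{-1/2}$. All other agents act identically in the two systems. Therefore $\mathbb E\|\hat\mu_t-m_t\|\le B_t$ and $\mathbb E\|\bar\pi-m_{T+1}\|\le B_{T+1}$. Since $d_1=0$ and $d_{t+1}\le d_t+LB_t/(2\sigma)$, we have $B_1=N^{-1/2}$ and $B_{t+1}\le(1+L/\sigma)B_t$. ∎

## 4 Lower Bounds in the Full Feedback Case

The two lemmas show that a short algorithm implements a continuous selection.

**Theorem 1 (Below the threshold).** If $0<\varepsilon<\varepsilon^*(\mathcal F)$, then
$$T^*(\mathcal F,\varepsilon,N)\ge\frac{\log N}{2\log(1+L/\sigma)}-O(1).$$

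*Proof.* By Lemma 2 and compactness, some $F\in\mathcal F$ has $\operatorname{Gap}_F(m_{T+1}(F))\ge\varepsilon^*(\mathcal F)$. If the algorithm achieves accuracy $\varepsilon$, then Lemmas 1 and 3 and inequality (1) give
$$\varepsilon^*(\mathcal F)-\varepsilon\le(8L+\sqrt K)(1+L/\sigma)^T/\sqrt N.\qquad∎$$

For Lipschitz payoffs we can hide the fluctuations altogether, by making $F$ constant near every point of its own flow. Brouwer's theorem provides such an $F$ near each $F^\theta$. However, this $F$ need not vary continuously with $\theta$, so the preceding argument no longer applies. We therefore use two sets of flat regions and require only one of them to cover the flow.

**Lemma 4 (Two copies).** Let $B$ be a nonempty compact convex subset of a Euclidean space. Let $\Xi:[-1,1]\times B^2\to B$ and $o:[-1,1]\times B^2\to[0,1]$ be continuous. Then some $(\theta,z,z')$ satisfies
$$\Xi(\theta,z,z')\in\{z,z'\}\qquad\text{and}\qquad\operatorname{gap}\big(\theta,o(\theta,z,z')\big)\ge\varepsilon_0.$$

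*Proof.* Write $x=o(\theta,z,z')$ and $x'=o(\theta',z,z')$. By Brouwer's theorem, there is a point $(\theta,\theta',z,z')\in[-1,1]^2\times B^2$ with
$$\begin{aligned}z&=\Xi(\theta,z,z'),&\theta&=\operatorname{clip}\big(\theta-\max\{\theta,x-\tfrac14\}\big),\\ z'&=\Xi(\theta',z,z'),&\theta'&=\operatorname{clip}\big(\theta'-\min\{\theta',x'-\tfrac34\}\big).\end{aligned}$$
Both $(\theta,z,z')$ and $(\theta',z,z')$ satisfy the first requirement. The equation for $\theta$ leaves three cases:

- $\theta=-1$ and $x>1/4$, in which case $\operatorname{gap}(\theta,x)\ge c/8$;
- $\theta\le0$ and $x=1/4$, in which case $\operatorname{gap}(\theta,x)\ge c/16$;
- $\theta=0$ and $x\le1/4$.

By the symmetry $(\theta,x)\mapsto(-\theta,1-x)$, either $\operatorname{gap}(\theta',x')\ge c/16$, or $\theta'=0$ and $x'\ge3/4$. If both gaps were below $c/16$, we would have $\theta=\theta'=0$ and hence $x=x'$. This contradicts $x\le1/4$ and $x'\ge3/4$. ∎

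Taking $B$ to be a single point proves the claim in Example 2.

**Theorem 2 (Hiding the fluctuations).** Let $0<\varepsilon<\varepsilon_0$. For all sufficiently large $N$ and all $\beta\in(0,\infty]$,
$$T^*(\mathcal L_\beta,\varepsilon,N)\ge\frac{\varepsilon_0-\varepsilon}{32c}\,\min\Big\{\beta,\sqrt{N/\log N}\Big\}.$$

*Proof.* We may assume $T\le\sqrt N$. Put $w=\max\{1/\beta,\sqrt{(\log N)/N}\}$ and $B=[0,1]^T$. For $z,z'\in B$, let $S$ be the set of their coordinates, and define
$$\psi(x)=\int_0^x\min\Big\{1,\Big(\frac{\operatorname{dist}(y,S)}w-1\Big)_+\Big\}\,dy.$$
Let $F^{\theta,z,z'}$ be $F^\theta$ with $\mu_1$ replaced by $\psi(\mu_1)$.

The integrand takes values in $[0,1]$ and is $1/w$-Lipschitz. Thus $F^{\theta,z,z'}\in\mathcal L_\beta$, and it depends continuously on $(\theta,z,z')$. The integrand equals $1$ outside a set of measure at most $8Tw$, so
$$\|F^{\theta,z,z'}-F^\theta\|_\infty\le8cTw.$$

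Let $\Xi(\theta,z,z')$ list the first coordinates of $m_1,\dots,m_T$ for this payoff, and let $o(\theta,z,z')$ be the first coordinate of $m_{T+1}$. Both maps are continuous by Lemma 2. Lemma 4 and (1) now give a payoff $F=F^{\theta,z,z'}$ with two properties:

1. For each $t\le T$, we have $F(\mu)=F(m_t)$ whenever $|\mu_1-(m_t)_1|\le w$.
2. $\operatorname{Gap}_F(m_{T+1})\ge\varepsilon_0-16cTw$.

Run the true and decoupled systems with the same seeds and the same noise. By Hoeffding's inequality, with probability at least $1-2T/N^2$, the fraction of decoupled agents playing action $1$ is within $w$ of $(m_t)_1$ in every round. On this event the two systems coincide, by property 1 and induction on $t$.

Hence $\mathbb E\|\bar\pi-m_{T+1}\|=O(N^{-1/2})$. Lemma 1, (1) and property 2 give $\varepsilon\ge\varepsilon_0-16cTw-O(N^{-1/2})$, uniformly in $\beta$. This proves the claim. ∎

The games $F^{\theta,z,z'}$ are still potential games, and $K=2$ is allowed.

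## 5 Convergence in the Bandit Feedback Case

For the upper bounds we may assume $L\ge1$.

### 5.1 Learning Above the Threshold

Our basic step is a *probe*, which is a version of the probabilistic exploration of Yardim et al. It is analyzed in Appendix A.2.

**Lemma 5 (Probing).** Let $\alpha,\delta\in(0,1)$ and $N\ge(12L/\alpha)^2$. Suppose each agent holds a target $q^i\in\Delta$, and let $\bar q$ be their average. There is a routine of $\operatorname{poly}(K,L,\sigma,1/\alpha,1/\delta)$ rounds that gives each agent an estimate of $F(\bar q)$. Given the past, each agent's estimate is within $\alpha$ in every coordinate with probability at least $1-\delta$.

**Theorem 3 (Above the threshold).** If $\varepsilon>\varepsilon^*(\mathcal F)$, then $T^*(\mathcal F,\varepsilon,N)=O(1)$ as $N\to\infty$.

*Proof.* Choose a continuous $s$ with $\sup_F\operatorname{Gap}_F(s(F))<\varepsilon$, and let $\xi>0$. By compactness, there is an $\alpha$ such that $\|F-F'\|_\infty\le5\alpha$ implies $\|s(F)-s(F')\|\le\xi$.

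The agents probe each point of a finite $(\alpha/L)$-net of $\Delta$, with accuracy $\alpha$ and total failure probability $\xi$ per agent. Agent $i$ then takes the first $F^i$ in a fixed finite $\alpha$-net of $\mathcal F$ that is within $2\alpha$ of all its estimates. It outputs $s(F^i)$, or $e_1$ if there is no such $F^i$.

If the estimates are accurate, then $F^i$ exists and $\|F^i-F\|_\infty\le5\alpha$. Thus $\mathbb E\|\pi^i-s(F)\|\le3\xi$ for all $i$, and Lemma 1 gives
$$\mathbb E[\mathcal E^i]\le\operatorname{Gap}_F(s(F))+3(2L+\sqrt K)\xi+6L/\sqrt N.$$
This is at most $\varepsilon$ for small $\xi$ and large $N$. ∎

### 5.2 Finding a Channel

A *$(Q,\eta,\varepsilon)$-solver* for $\mathcal F$, with $\eta,\varepsilon\in(0,1)$, is a deterministic procedure that makes $Q$ adaptive queries $\mu\in\Delta$. It must return a point of gap at most $\varepsilon$ whenever $F\in\mathcal F$ and each answer is within $\eta$ of $F(\mu)$ in every coordinate.

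To simulate a solver, the agents must agree on its answers. We proceed in three steps:

1. Either a simple default profile is an approximate equilibrium, or the agents find a segment along which $F$ varies.
2. Averaging $F$ along that segment gives an increasing function, even if $F$ has flat parts.
3. This function amplifies fluctuations until the agents agree on a bit.

In the rest of this section and in Appendices A.3 and A.4, a *constant* is a positive number bounded above and below by fixed powers of $2+K+L+\sigma+Q+1/\varepsilon+1/\eta$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide constants, and $N$ exceeds a sufficiently large constant. Set
$$\gamma=\frac{\varepsilon}{11K},\quad\rho=\frac\gamma{48L},\quad C_0=\frac{32L}\gamma,\quad C_1=\frac{4C_0}\rho,\quad J=1+QK\Big\lceil\log_2\frac1\eta\Big\rceil,\quad\zeta=\frac\varepsilon{20J},$$
$$\Gamma=2+\frac3{\zeta^3\sqrt\rho},\quad G=\frac{32\Gamma}{\gamma\rho},\quad\omega=\frac1{4GL},\quad\lambda=\frac{\rho\omega\eta}4,\quad\alpha=\frac{\gamma\rho\omega\eta}{32}.$$
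Let $M_{\min}$ be the least power of two that is at least $\max\{C_1/\omega,\,2G^2\sigma^2/\omega^2\}$.

The algorithm makes a constant number $P$ of probes, each with accuracy $\alpha$ and $\delta=\varepsilon\lambda/(10P)$. An agent is *reliable* as long as all its probe estimates have been accurate, and *faulty* afterwards.

**Channels.** The agents first probe $e_1$. Agent $i$ stores an action $b_i$ with the largest estimate, called its *default*. For $k=1,\dots,K$, they then probe with target $e_{b_i}$ if $b_i\le k$, and with target $e_1$ otherwise. Call the average target $\nu_k$. Then $\nu_1=e_1$, and $\nu_K$ is the distribution of the defaults. For $k\ge2$, put
$$D_{a,k}=F_a(\nu_k)-F_a(\nu_{k-1}),\qquad d=\max_{a,k}|D_{a,k}|.$$
Agent $i$ chooses $(a_i,k_i,\chi_i)$, with $\chi_i\in\{\pm1\}$, to maximize its estimate of $\chi D_{a,k}$. Let $d_i$ be that maximum. A reliable agent has
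$$|d_i-d|\le\gamma/8,\qquad\chi_iD_{a_i,k_i}\ge d-\gamma/4.\tag2$$

**Roles.** Next, each agent independently joins committee $\mathcal A$ with probability $\rho$, joins committee $\mathcal B$ with probability $\rho$, and otherwise becomes a *carrier*. It also draws a uniform label $U_i\in(0,1]$.

Let $\ell_k$ be the fraction of all agents who are carriers with $b_i=k$. For given $k$ and $M$, let $y_j$ be the fraction of all agents who in addition have $U_i\le j/M$. By Chernoff and union bounds, the following hold with probability at least $1-\varepsilon/10$:

- **(R1)** Both committees have size in $[\rho N/2,\,2\rho N]$.
- **(R2)** Whenever $\ell_k\ge\gamma/(4L)$ and $M\le N^{3/4}$ is a power of two, every increment $y_j-y_{j-1}$ lies in $(1\pm\frac\gamma{16L})\ell_k/M$.

A history is *regular* if $d\ge\gamma$, (R1) and (R2) hold, and at most $\lambda N$ agents are faulty. In that case at most a fraction $\omega/2$ of each committee is faulty.

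**Sweeps.** At any time, one committee *speaks* and the other *listens*. Let $\kappa N$ be the number of speakers and $n$ the number of listeners. A *sweep* of segment $k\ge2$ at resolution $M$ lasts $M$ rounds. In round $j$:

- a carrier plays $b_i$ if $b_i<k$, or if $b_i=k$ and $U_i\le j/M$, and plays $1$ otherwise;
- listener $i$ plays $a_i$;
- each speaker plays $k$ or $1$.

If $uN$ speakers play $k$, the empirical distribution is $\mu^k+(y_j+u)(e_k-e_1)$, where $\mu^k$ depends on neither $j$ nor $u$. For every agent $i$, taking $k=k_i$, define
$$g_i(y)=\chi_iF_{a_i}\big(\mu^k+y(e_k-e_1)\big),\qquad S_i(u)=\frac1M\sum_{j=1}^Mg_i(y_j+u).$$
Both functions are $2L$-Lipschitz. The next lemma is proved in Appendix A.3.

**Lemma 6 (Sweeps are increasing).** Suppose the history is regular and $M\le N^{3/4}$ is a power of two. Let $0\le u'<u\le\kappa$, with $M\ge C_0\min\{\beta,1/(u-u')\}$. Then $S_i(u)-S_i(u')\ge\frac\gamma4(u-u')$ for every reliable agent $i$. The average of $S_i(u)-S_i(u')$ over all listeners is at least $\frac\gamma8(u-u')$.

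A *double sweep* consists of two sweeps of every segment. Listener $i$ subtracts its mean reward in the second sweep of $k_i$ from its mean reward in the first, multiplies by $\chi_i$, and calls the result $Z_i$. The noise $\xi_i$ in $Z_i$ has mean zero and variance at most $2\sigma^2/M$. It is independent across listeners and independent of the speakers' choices.

Let $\Psi_i(h)=\mathbb E\operatorname{clip}(G(h+\xi_i))$ and $q=8G^2\sigma^2/M$. Then
$$|\Psi_i(h)-\Psi_i(h')-G(h-h')|\le qG|h-h'|\qquad\text{if }|h|,|h'|\le\tfrac1{2G}.\tag3$$
Indeed, no clipping occurs unless $|G\xi_i|>1/2$, which has probability at most $q$. In all cases, the difference of the clipped values lies between $0$ and $G(h-h')$. The same argument applies to any positive gain in place of $G$.

### 5.3 Agreeing on a Bit

In a *relay*, the speakers hold votes in $\{\pm1\}$ and perform a double sweep. In the first sweep of segment $k$, exactly the speakers with vote $+1$ play $k$. In the second, exactly those with vote $-1$ do. Each listener then draws a vote with mean $\operatorname{clip}(GZ_i)$, and the committees exchange roles.

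If the speakers' average vote is $x$, then $Z_i=h_i(x)+\xi_i$, where
$$h_i(x)=S_i\big(\kappa\tfrac{1+x}2\big)-S_i\big(\kappa\tfrac{1-x}2\big).$$
The new average vote has mean $\varphi(x)=\frac1n\sum_i\Psi_i(h_i(x))$, with the sum over listeners. Its variance is at most $1/n$.

**Lemma 7 (Amplification).** Suppose the history is regular and $M\in[M_{\min},N^{3/4}]$ is a power of two.

(a) If $-\omega\le x'<x\le\omega$ and $M\ge C_1\min\{\beta,1/(x-x')\}$, then $\varphi(x)-\varphi(x')\ge\Gamma(x-x')$.

(b) If $x\ge\omega$, then $h_i(x)\ge\gamma\rho\omega/8$ for every reliable $i$, and $\varphi(x)\ge2\omega$. The symmetric statements hold for $x\le-\omega$.

*Proof.* The function $h_i$ is odd and $2L\kappa$-Lipschitz, so $|h_i|\le1/(2G)$ on $[-\omega,\omega]$. Also $q\le4\omega^2\le\gamma/(32L)$. Lemma 6 and (3) give
$$\varphi(x)-\varphi(x')\ge G\kappa\big(\tfrac\gamma8-2Lq\big)(x-x')\ge\tfrac{G\rho\gamma}{32}(x-x'),$$
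which is (a).

For (b), Lemma 6 applies because $M\ge C_1/\omega$. It gives $h_i(x)\ge\gamma\kappa x/4\ge\gamma\rho\omega/8$. We have $G\gamma\rho\omega/8=4\Gamma\omega\le1$ and $\mathbb E|G\xi_i|\le\omega$. Faulty listeners lower the average by at most $\omega$. Hence $\varphi(x)\ge4\Gamma\omega-2\omega\ge2\omega$. ∎

The initial votes must be spread widely enough for amplification to start. We use two modes.

*Smooth mode* is used if $(1+\beta)\log N\le\sqrt{N/\log N}$. Here $r_0=\zeta^2/\sqrt N$.

*Rough mode* is used otherwise. Here we treat $\beta$ as $\infty$ and set $r_0=N^{-2/5}$. Amplifying a typical fluctuation would require a resolution of order $\sqrt N$. We save a factor $\sqrt{\log N}$ by collecting rare, larger fluctuations in a *coin sweep*. This is a double sweep whose resolution is the least power of two above $60C_0\sqrt{N/(\rho\log N)}$. Each of its sweeps is cut into $R$ equal blocks, where $R$ is the least power of two above $N^{1/8}$. For each block, each speaker tosses a fresh fair coin and accordingly plays $k$ or $1$ throughout the block.

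> **Algorithm 1: Agree.** Each agent has an input $\iota_i\in\{\pm1\}$.
>
> 1. In smooth mode, each $i\in\mathcal A$ draws a vote with mean $\iota_i/2$. In rough mode, $\mathcal A$ first listens to a coin sweep by $\mathcal B$, and the mean is $\iota_i/2+\operatorname{clip}(N^{1/5}Z_i)/4$.
> 2. Let $r_t=2^tr_0$, and let $t_*$ be the least integer with $r_{t_*}>2$. For $t=0,\dots,t_*-1$, perform a relay. Its resolution is the least power of two that is at least $\max\{M_{\min},C_1\min\{\beta,1/r_t\}\}$.
> 3. Consider one more relay, at resolution $M_{\min}$. Replace each of its rounds by a probe whose targets are the prescribed actions. Every agent $i$ thus estimates $h_i$ at the final average vote. It outputs the sign of this estimate.

All resolutions are $O(\sqrt N)$, and hence at most $N^{3/4}$. A call takes $O((1+\beta)\log N)$ rounds in smooth mode. In rough mode it takes $O(\sqrt{N/\log N}+N^{2/5}+\log N)$ rounds.

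Let $X_t$ be the average vote after $t$ relays. The next lemma is proved in Appendix A.4.

**Lemma 8 (Initial spread).** Given a regular history and any inputs, $\sup_z\mathbb P(|X_0-z|\le r_0)\le\zeta^2$.

**Lemma 9 (Agreement).** Given a regular history, with probability at least $1-2\zeta$ there is a bit that is

- the input of some agent that is reliable at the start of the call, and
- the output of every agent that is reliable at its end.

*Proof.* Given the history, $(X_t)$ is a Markov chain. Let $(X'_t)$ be an independent copy. By Lemma 8, $|X_0-X_0'|\ge r_0$ except with probability $\zeta^2$.

Suppose that $X_t,X_t'\in[-\omega,\omega]$ and $|X_t-X'_t|\ge r_t$. By Lemma 7(a) and Chebyshev's inequality, $|X_{t+1}-X'_{t+1}|<r_{t+1}$ has conditional probability at most
$$\frac4{\rho N(\Gamma-2)^2r_t^2}.$$
Since $r_0\ge\zeta^2/\sqrt N$ in both modes, these bounds sum to at most $\zeta^2$. Because $r_{t_*}>2$, the probability that both copies stay in $[-\omega,\omega]$ up to time $t_*$ is at most $2\zeta^2$. By independence, a single copy does so with probability at most $\sqrt2\,\zeta$.

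Once $X_t\ge\omega$, Lemma 7(b) and Chebyshev's inequality show that the chain remains at least $\omega$, except with probability $O((\log N)/N)$. The symmetric statement holds on the negative side. So $|X_{t_*}|\ge\omega$ outside these events. In Step 3, a reliable agent estimates $h_i(X_{t_*})$ to within $2\alpha<\gamma\rho\omega/8$. By Lemma 7(b), it outputs the sign of $X_{t_*}$.

The first property is automatic unless all reliable agents have the same input, say $+1$. In that case, conditionally on the coin sweep if there is one, the initial votes are independent and $X_0$ has mean at least $(1-\omega)/2-1/4\ge1/5$. Hence $X_0\ge\omega$ except with probability $O(1/N)$, and the final sign is $+1$. ∎

### 5.4 Simulating a Solver

> **Algorithm 2: Independent learning from a solver.**
>
> 1. Choose defaults, channels and roles as in Section 5.2.
> 2. Call Agree, with input $+1$ if and only if $d_i>4\gamma$.
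> 3. Run a private copy of the solver. For each query, probe with that query as the target. For each coordinate, halve $[0,1]$ a total of $\lceil\log_2(1/\eta)\rceil$ times. Each halving calls Agree, with input $+1$ if and only if the agent's estimate exceeds the midpoint, and keeps the upper half on output $+1$. Answer the query with the final midpoints.
> 4. Output the solver's point if $d_i>2\gamma$ and Step 2 returned $+1$. Otherwise output $e_{b_i}$.

If an agent's solver is undefined on the answers it received, the agent uses $e_1$ for its remaining queries and as the solver's point. The schedule is therefore the same for all agents.

**Theorem 4 (Reduction).** Let $\mathcal F\subseteq\mathcal L_\beta$, with $\beta\in[0,\infty]$, have a $(Q,\eta,\varepsilon)$-solver. There is a fixed polynomial $C$ in $K,L,\sigma,Q,1/\varepsilon,1/\eta$ such that, for $N\ge C$, Algorithm 2 achieves $\max_i\mathbb E[\mathcal E^i]\le2\varepsilon$ in at most
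$$C\cdot\min\Big\{(1+\beta)\log N,\ \sqrt{N/\log N}\Big\}$$
rounds.

*Proof.* There are $J$ calls to Agree and a constant number of probes, which gives the bound on the number of rounds.

Fix an agent $i$. We discard four events, each of probability at most $\varepsilon/10$:

- agent $i$ becomes faulty;
- more than $\lambda N$ agents become faulty (by Markov's inequality);
- (R1) or (R2) fails;
- a call that starts from a regular history violates the conclusion of Lemma 9.

Suppose first that $d<\gamma$. By (2), all reliable agents output their defaults. If $d\ge\gamma$, every call starts from a regular history. If Step 2 then returns $-1$, the reliable agents again output their defaults, and $d\le5\gamma$ because some reliable agent had $d_j\le4\gamma$.

In both cases $F(\nu_K)$ is within $5K\gamma$ of $F(e_1)$ in every coordinate. The default $b_i$ is $2\alpha$-optimal against $F(e_1)$. Since $2\alpha+10K\gamma\le\varepsilon$, it is $\varepsilon$-optimal against $F(\nu_K)$. Moreover $\|\bar\pi-\nu_K\|\le\sqrt2\lambda$.

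It remains to treat the case where $d\ge\gamma$ and Step 2 returns $+1$. By (2), all reliable agents have $d_j>2\gamma$ and output the solver's point. We show by induction that their solvers make the same queries and receive the same valid answers.

If their current query is $\mu$, the average target is within $\sqrt2\lambda$ of $\mu$. Their estimates are therefore within $\alpha+\sqrt2L\lambda\le\eta/2$ of $F(\mu)$. By Lemma 9 they keep the same interval in each halving, and $F_a(\mu)$ stays within $\eta/2$ of that interval. Their common answer is thus within $\eta$ of $F(\mu)$. It follows that they all output one point $p$ with $\operatorname{Gap}_F(p)\le\varepsilon$, and $\|\bar\pi-p\|\le\sqrt2\lambda$.

In every case Lemma 1 gives $\mathcal E^i\le\varepsilon+3L\lambda+6L/\sqrt N\le1.5\,\varepsilon$. Since $\mathcal E^i\le1$, the discarded events add at most $0.4\,\varepsilon$ to the expectation. ∎

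**Corollary 1 (Optimal horizons).** Fix $K\ge2$ and $L,\sigma>0$. In either feedback model:

1. If $\mathcal F\subseteq\mathcal L_\beta$ with $\beta<\infty$ and $0<\varepsilon<\varepsilon^*(\mathcal F)$, then $T^*(\mathcal F,\varepsilon,N)=\Theta(\log N)$.
2. If $0<\varepsilon<\varepsilon_0$, then $T^*(\mathcal L_\infty,\varepsilon,N)=\Theta(\sqrt{N/\log N})$.

*Proof.* Query a finite $r$-net of $\Delta$ and return the point with the smallest estimated gap. By (1) and the existence of an MF-VI solution, its true gap is at most $(2L+\sqrt K)r+4\eta$. For small $r$ and $\eta$, this is a solver of accuracy $\varepsilon/2$ for every class. Theorem 4 gives the upper bounds, and Theorems 1 and 2 give the lower bounds. ∎

## 6 Discussion and Conclusion

Monotonicity does two jobs in independent learning. It makes the MF-VI tractable, and it allows approximate solutions to be selected continuously. Only the second matters for the dependence on $N$. This is why the simple potential games of Example 2 scale worse in $N$ than every monotone class.

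The growth in $N$ disappears if the agents share randomness. They can then probe a net of $\Delta$ and output the first point whose estimated gap is below a common uniform threshold in $[\varepsilon/4,\varepsilon/2]$. With accurate enough probes, the threshold is unlikely to be near any true gap, so almost all agents choose the same point. This is the random-threshold technique of Impagliazzo et al. (2022).

Our algorithms assume a common clock, knowledge of $N$, and agents who follow the protocol. Their constants are far too large for practical use. The lower bounds concern a deadline that is valid for a whole class, and the hard payoff depends on the algorithm and on $N$. We have not settled the boundary case $\varepsilon=\varepsilon^*(\mathcal F)$, whether the rate $\sqrt{N/\log N}$ persists for all $\varepsilon<\varepsilon^*(\mathcal L_\infty)$, or whether Theorem 4 extends to randomized solvers.

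## Appendix A. Proofs of Technical Results

### A.1 Proof of Lemma 1

Suppose agent $i$ plays $a$ and the others follow the profile. Then $\|\mathbb E\hat\mu-\bar\pi\|\le\sqrt2/N$, and by independence $\mathbb E\|\hat\mu-\mathbb E\hat\mu\|\le N^{-1/2}$. The expected payoff of $a$ is therefore within $3L/\sqrt N$ of $F_a(\bar\pi)$. The first claim follows because an agent's expected payoff is linear in its own strategy. Averaging over $i$ gives the second. ∎

### A.2 Proof of Lemma 5

Let $p=\alpha/(8L)$. In each of $m$ rounds, agent $i$ explores a uniformly random action with probability $p$, and otherwise samples from $q^i$. Its estimate of coordinate $a$ is $K/(pm)$ times its total reward from the rounds in which it explored $a$.

Given that $i$ explores $a$, we have $\mathbb E\|\hat\mu-\bar q\|\le2p+3/\sqrt N$. The bias is therefore at most $\alpha/2$. The rounds are independent given the targets, so the variance is at most $K(1+\sigma^2)/(pm)$. By Chebyshev's inequality and a union bound, $m=\lceil4K^2(1+\sigma^2)/(p\alpha^2\delta)\rceil$ suffices. ∎

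### A.3 Proof of Lemma 6

Let $i$ be reliable, and write $k=k_i$, $\ell=\ell_k$ and $g=g_i$. For $v\in[0,\kappa]$, the distributions at which $g(v)$ and $g(\ell+v)$ evaluate $F$ differ from $\nu_{k-1}$ and $\nu_k$ only in the mass of the two committees. This mass is at most $4\rho$, so each distance is at most $6\rho$. By (2),
$$g(\ell+v)-g(v)\ge\tfrac34\gamma-12L\rho=\gamma/2.$$
In particular $\ell\ge\gamma/(4L)$, so (R2) applies.

Put $f(y)=g(y+u)-g(y+u')$. Then
$$\int_0^\ell f(y)\,dy=\int_{u'}^u\big(g(\ell+v)-g(v)\big)\,dv\ge\ell\,\tfrac\gamma2(u-u').$$
The function $f$ is Lipschitz with constant $\min\{4L,2\beta(u-u')\}\le\frac\gamma8M(u-u')$. The increments $y_j-y_{j-1}$ are at most $2/M$ and sum to $\ell$. Hence the Riemann sum $\sum_j(y_j-y_{j-1})f(y_j)$ is within $\ell\frac\gamma8(u-u')$ of the integral.

Also $|f|\le2L(u-u')$. By (R2), replacing each increment by $\ell/M$ changes the sum by at most $\ell\frac\gamma8(u-u')$. Dividing by $\ell$ proves the first claim.

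A faulty listener contributes at least $-2L(u-u')$, and the faulty fraction is at most $\omega/2\le\gamma/(20L)$. The average is therefore at least $(\frac\gamma4-\frac\gamma{80}-\frac\gamma{10})(u-u')\ge\frac\gamma8(u-u')$. ∎

### A.4 Proof of Lemma 8

We use two standard facts. First, let $W$ be a sum of independent centered variables $W_j$, with variance $V>0$. The Berry–Esseen theorem gives, for an absolute constant $C_{\rm BE}$,
$$\sup_z\mathbb P(|W-z|\le r)\le\frac r{\sqrt V}+\frac{C_{\rm BE}\sum_j\mathbb E|W_j|^3}{V^{3/2}}.\tag4$$
Second, for even $m$ and integers $0\le j\le m/8$ (Matoušek and Vondrák, 2008, Proposition 7.3.2),
$$\mathbb P\big(\operatorname{Bin}(m,\tfrac12)\ge\tfrac m2+j\big)\ge\tfrac1{15}e^{-16j^2/m}.\tag5$$

**Smooth mode.** Here $X_0$ is an average of $n$ independent votes, each of variance $3/4$, and $\rho N/2\le n\le N/4$. By (4), the probability in question is at most $\zeta^2/\sqrt3+O(N^{-1/2})\le\zeta^2$.

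**Rough mode.** For $b=1,\dots,R$, let $u_{k,b}$ and $u'_{k,b}$ be the fractions of all agents who are speakers playing $k$ in block $b$ of the first and second sweep of segment $k$. These are independent copies of $u=\operatorname{Bin}(\kappa N,\frac12)/N$.

Let $S_{i,b}$ be the part of the sum defining $S_i$ that comes from block $b$. It is $(2L/R)$-Lipschitz. We have $Z_i=H_i+\xi_i$, where
$$H_i=\sum_b\big(S_{i,b}(u_{k_i,b})-S_{i,b}(u'_{k_i,b})\big).$$
Averaging over listeners gives $W:=\frac1n\sum_iH_i=\sum_{k,b}W_{k,b}$, where
$$W_{k,b}=Y_{k,b}(u_{k,b})-Y_{k,b}(u'_{k,b}),\qquad Y_{k,b}=\frac1n\sum_{i:\,k_i=k}S_{i,b}.$$
The $W_{k,b}$ are independent and symmetric, as are the summands of $H_i$. Binomial moment bounds and $R\ge N^{1/8}$ give
$$\mathbb EH_i^2=O(N^{-9/8}),\qquad\sum_{k,b}\mathbb E|W_{k,b}|^3=O(N^{-7/4}).\tag6$$

*Step 1: the variance $V$ of $W$.* Let $u'$ be an independent copy of $u$, and put $w=C_0/M$. Then $w=\Omega(N^{-1/2})$ and $w^2\le\rho\log N/(3600N)$. The variable $N(u-u')+\kappa N$ has law $\operatorname{Bin}(2\kappa N,\frac12)$. Applying (5) with $j=\lceil wN\rceil$ and $\kappa\ge\rho/2$ gives
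$$\mathbb P(u-u'\ge w)=\Omega(N^{-0.01}).$$
Since $\sum_{k,b}Y_{k,b}=\frac1n\sum_iS_i$, the triangle inequality and Lemma 6 give
$$\sum_{k,b}\mathbb E|W_{k,b}|\ge\mathbb E\Big|\frac1n\sum_i\big(S_i(u)-S_i(u')\big)\Big|\ge\frac\gamma8\,w\,\mathbb P(u-u'\ge w)=\Omega(N^{-0.51}).$$
The sum has at most $KR$ terms. By the Cauchy–Schwarz inequality,
$$\sqrt V=\Omega(N^{-0.51-1/16})=\Omega(N^{-0.5725}).\tag7$$

*Step 2: linearization.* Define $\Psi_i$ and $q$ with the gain $G_0=N^{1/5}$, so that $q=O(N^{-0.09})$. For every real $h$,
$$|\Psi_i(h)-\Psi_i(0)-G_0h|\le qG_0|h|+2G_0^2h^2.$$
For $G_0|h|\le1/2$ this follows from (3). Otherwise the left side is at most $G_0|h|\le2G_0^2h^2$. By (6), the expectation of the right side at $h=H_i$ is $O(N^{-0.4525})$.

Given the coins, the votes are independent, so their average is at expected distance $O(N^{-1/2})$ from its conditional mean. Hence, for a number $z_0$ determined by the history and the inputs,
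$$X_0=z_0+G_0W/4+\mathrm{Err},\qquad\mathbb E|\mathrm{Err}|=O(N^{-0.45}).$$

*Step 3: conclusion.* By Markov's inequality and (4), (6) and (7), for every $z$,
$$\begin{aligned}\mathbb P(|X_0-z|\le N^{-0.4})&\le\mathbb P(|\mathrm{Err}|>N^{-0.4})+\sup_{z'}\mathbb P(|W-z'|\le8N^{-0.6})\\&=O\big(N^{-0.05}+N^{-0.0275}+N^{-0.0325}\big).\end{aligned}$$
This is at most $\zeta^2$ once $N$ exceeds a sufficiently large constant. ∎
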